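\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\ssigma}{\boldsymbol{\Sigma}}
\newcommand{\ttheta}{\boldsymbol{\theta}}
\newcommand{\q}{\boldsymbol{q}}
\newcommand{\E}{\mathbb{E}}

\title{A Short Identification Proof for Paired Normal Longitudinal Data with Unknown Time Origins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Viral load is often measured twice on the same patient, a known number of days apart but at an unknown time after infection. Woodbridge, Mandel, Goldberg and Huppert proposed a multivariate normal model for such data, with a steady state from day $d$ onward. They derived its identifiability from that of bivariate Gaussian mixtures, assuming that the first $d$ days have distinct mean--variance pairs, that each of them can be the day of the first test, and that all lags $1,\ldots,d-1$ occur. We give a short, self-contained proof under the same assumptions. Summing the marginal distributions over the lags gives one univariate mixture whose weights increase with the day, so sorting the weights recovers the time order. One cross moment per lag then gives the covariances. This identifies every parameter that enters the likelihood. The remaining covariance entries can be identified only through constraints on the covariance matrix.
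\end{abstract}

Keywords: Finite Mixture, Identifiability, Multivariate Normal Distribution, Viral Load

\section{Introduction}

The viral load (VL) of an infected person rises and then falls, and its mean on each day after infection is of interest in epidemic control. Routine testing records the time between two swabs, but usually not the time since infection. Each recorded pair therefore comes from a mixture over the possible days of the first swab. To recover the mean VL trajectory, one must both separate the components of this mixture and put them in their time order.

Unknown infection dates have long been studied in HIV research, for example by \citet{berman} and \citet{drylewicz}. The model considered here is due to \citet{woodbridge}, whose Proposition 1 is the identification result that we reprove. Their proof, the only earlier one known to us, separates the components by the theorem of \citet{yakowitz} that finite mixtures of multivariate normal distributions are identifiable up to relabeling. That theorem extends the univariate result of \citet{teicher}. They then find the component belonging to day 1, pass from each day to the next through the coordinate shared by two bivariate components, and repeat the argument for each lag. Our references and comparisons are to the arXiv version of their paper; we have not seen the full text of the journal version.

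In this paper, we read the time order from the weights of a single univariate mixture. As the lag runs from $0$ to $d-1$, a person first tested on day $x$ passes through a day $j<d$ once if $x\le j$, and never otherwise. Hence, when the marginal distributions are summed over the lags, day $j$ receives the weight $P(x\le j)$. These weights increase with $j$, and their differences are the mixing probabilities. The proof thus needs neither a theorem on multivariate mixtures nor an induction over days. Its only tool is Teicher's observation that distinct normal moment generating functions grow at different rates, which we prove in three sentences. Ordering the weights is a familiar convention for labeling a mixture (see, e.g., \citealp[Section 3.4]{ravagli}). Here the ordering is a consequence of the model, and it agrees with time.

Section 2 sets out the model, and Section 3 contains the whole proof. Section 4 treats the covariance entries that do not enter the likelihood. Section 5 discusses what the argument uses.

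\section{Model}

Fix an integer $d\ge2$, and let $y_j$ be a person's outcome on day $j$ after infection. Assume that
\[
(y_1,\ldots,y_{2d-1})\sim\mathcal N(\ttheta,\ssigma),
\]
with means $\theta_j$, variances $\sigma_j^2$ and covariances $\sigma_{j,\ell}$. The model has a steady state from day $d$ onward:
\begin{equation}\label{steady}
(\theta_j,\sigma_j^2)=(\theta_d,\sigma_d^2),\qquad j=d,\ldots,2d-1.
\end{equation}
The first test takes place on an unobserved day $x\in\{1,\ldots,d\}$, with $P(x=j)=q_j$ and $\q=(q_1,\ldots,q_d)$. The second takes place $\Delta\in\{1,\ldots,d-1\}$ days later. The day $x$, the lag $\Delta$ and the outcome vector are independent, and we observe $(y_x,y_{x+\Delta},\Delta)$. Given $\Delta=k$, the observed pair has the distribution of $(y_x,y_{x+k})$, namely
\begin{equation}\label{model}
\sum_{j=1}^d q_j\,\mathcal N\left(
\begin{pmatrix}\theta_j\\ \theta_{j+k}\end{pmatrix},
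\begin{pmatrix}\sigma_j^2&\sigma_{j,j+k}\\ \sigma_{j,j+k}&\sigma_{j+k}^2\end{pmatrix}\right).
\end{equation}
This is model (4) of \citet{woodbridge}. The entries of $\ssigma$ that appear in it are the variances and the covariances
\begin{equation}\label{entries}
\sigma_{j,j+k},\qquad 1\le j\le d,\quad 1\le k\le d-1.
\end{equation}

\section{Model Identification}

Identifiability of \eqref{model} in $\ssigma$ refers to the variances and the covariances \eqref{entries}. These are the entries recovered in the proof of \citet{woodbridge}. Read as a claim about every entry of an unconstrained $\ssigma$, the statement would be false, as Section 4 shows. We use the two original conditions:
\begin{itemize}
\item \textbf{Condition 1}. No two of $(\theta_1,\sigma_1^2),\ldots,(\theta_d,\sigma_d^2)$ are equal.
\item \textbf{Condition 2}. $q_j>0$ for $j=1,\ldots,d$.
\end{itemize}

The following lemma and its proof are essentially those of \citet{teicher}. The formulation by linear independence follows \citet{yakowitz}.

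\begin{lemma}\label{lem}
The functions $e^{at+bt^2}$, for distinct $(a,b)\in\mathbb R^2$, are linearly independent on $t>0$.
\end{lemma}

\begin{proof}
Suppose that a finite combination with nonzero coefficients vanishes. Divide it by the function with the largest $b$, breaking ties by the largest $a$. As $t\to\infty$ all other terms tend to zero, so the coefficient of that function is zero, a contradiction.
\end{proof}

\begin{proposition}[\citealp{woodbridge}]\label{prop}
Let $P(\Delta=k)>0$ for $k=1,\ldots,d-1$, and let $(\ttheta,\ssigma,\q)$ satisfy Conditions 1--2. If parameters $(\ttheta',\ssigma',\q')$ of the model of Section 2 give the same distribution of the observations, then $\ttheta'=\ttheta$, $\q'=\q$, and $\ssigma'$ agrees with $\ssigma$ in all variances and all covariances \eqref{entries}.
\end{proposition}

\begin{proof}
Since every lag occurs, both sets of parameters give the same distribution of $(y_x,y_{x+k})$ for $k=1,\ldots,d-1$. They therefore give the same left-hand sides in \eqref{sum} and \eqref{cross} below. Write
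\[
\phi_j(t)=\E\,e^{ty_j}=e^{\theta_jt+\sigma_j^2t^2/2},
\]
and mark with a prime the quantities computed from $(\ttheta',\ssigma',\q')$.

\medskip
\textbf{Means, variances and mixing probabilities}. For $i\le d$, \eqref{steady} gives $\sum_{k=0}^{d-1}\phi_{i+k}=\sum_{j=i}^{d-1}\phi_j+i\phi_d$. Multiplying by $q_i$ and summing over $i$, we get
\begin{equation}\label{sum}
\sum_{k=0}^{d-1}\E\,e^{ty_{x+k}}=\sum_{j=1}^d w_j\phi_j(t),
\qquad
w_j=\begin{cases}q_1+\cdots+q_j,&j<d,\\ \E\,x,&j=d.\end{cases}
\end{equation}
Condition 2 gives $0<w_1<\cdots<w_{d-1}<1\le w_d$, and for any $\q'$ we have $w'_1\le\cdots\le w'_d$. By Condition 1 and Lemma \ref{lem}, the equality $\sum_jw_j\phi_j=\sum_jw'_j\phi'_j$ forces the $d$ terms on the right to be a rearrangement of the $d$ terms on the left. Both lists are sorted by weight, and the $w_j$ are distinct, so $\phi'_j=\phi_j$ and $w'_j=w_j$ for $j=1,\ldots,d$. With \eqref{steady}, the first equality gives all means and variances. The second gives the partial sums of $\q$, and hence $\q'=\q$.

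\medskip
\textbf{Covariances}. Differentiating $\E\,e^{ty_j+sy_\ell}=\phi_j(t)\phi_\ell(s)e^{st\sigma_{j,\ell}}$ at $s=0$ gives $\E(y_\ell e^{ty_j})=(\theta_\ell+t\sigma_{j,\ell})\phi_j(t)$. Thus, for each lag $k$,
\begin{equation}\label{cross}
\E\big(y_{x+k}\,e^{ty_x}\big)=\sum_{j=1}^d q_j(\theta_{j+k}+t\sigma_{j,j+k})\phi_j(t).
\end{equation}
Subtracting the primed version and dividing by $t>0$ leaves
\[
\sum_{j=1}^d q_j(\sigma_{j,j+k}-\sigma'_{j,j+k})\phi_j(t)=0.
\]
By Condition 1 and Lemma \ref{lem} every coefficient vanishes. Since $q_j>0$, we get $\sigma'_{j,j+k}=\sigma_{j,j+k}$.
\end{proof}

\section{Model Constraints}

\textbf{Unconstrained covariance}. Of the $(2d-1)(d-1)$ entries above the diagonal of $\ssigma$, exactly $(d-1)^2$ are missing from \eqref{entries}. If $\ssigma$ is positive definite, a small symmetric change in any one of them preserves positive definiteness and leaves \eqref{model} unchanged for every lag. None of them can therefore be added to the conclusion of Proposition \ref{prop}. For example, take $d=3$, $\ttheta=(1,2,3,3,3)$ and $\q$ uniform, so that Conditions 1--2 hold. The identity matrix, and the matrix obtained from it by setting $\sigma_{4,5}=\sigma_{5,4}=1/2$, give the same distribution of the observations, because no first test falls after day 3.

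The definition of identifiability in \citet{woodbridge} also lists the lag $\Delta=d$, which would require an extra coordinate $y_{2d}$. If that coordinate is appended in the steady state and the lag is observed, \eqref{cross} applies unchanged and gives $\sigma_{j,j+d}$ for $j\le d$. The example above is unaffected.

\medskip
\textbf{Structured covariance}. In their simulations and data analysis, \citet{woodbridge} fit two families of matrices. The first is autoregressive, with $\sigma_{j,\ell}=\sigma^2\rho^{|j-\ell|}$ and $\sigma^2>0$. The second is banded, with day-specific variances, constants $c_1$ and $c_2$ on the first two off-diagonals, and zeros elsewhere.

\begin{corollary}
Under the assumptions of Proposition \ref{prop}, suppose that $\ssigma$ and $\ssigma'$ belong to a family whose members are determined by their variances and the covariances \eqref{entries}. Then $(\ttheta',\ssigma',\q')=(\ttheta,\ssigma,\q)$. This applies to the autoregressive family and, for $d\ge3$, to the banded family.
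\end{corollary}

\begin{proof}
The first claim is immediate from Proposition \ref{prop}. In the autoregressive family, $\sigma^2=\sigma_1^2$ and $\rho=\sigma_{1,2}/\sigma_1^2$. In the banded family, $c_1=\sigma_{1,2}$ and $c_2=\sigma_{1,3}$.
\end{proof}

\section{Discussion}

The proof compares coefficients in two identities, \eqref{sum} and \eqref{cross}, each in one real variable. The first involves only marginal distributions. Under the assumptions of Proposition \ref{prop}, the means, variances and mixing probabilities therefore remain identifiable when the two results of a person cannot be linked, provided that each second test is recorded with its lag. Linked pairs are needed only for the covariances.

The one analytic fact that we use, the linear independence of univariate normal distributions, is itself contained in the proposition. To see this, suppose that $\sum_{j=1}^d a_j\phi_j=0$ for distinct nondegenerate normal distributions and nonzero $a_j$. Take $q_j$ proportional to $|a_j|$, and let $\varepsilon>0$ be small. Let the only nonzero entries above the diagonal be $\sigma_{j,j+d-1}=\varepsilon$ for $a_j>0$ in $\ssigma$, and $\sigma'_{j,j+d-1}=\varepsilon$ for $a_j<0$ in $\ssigma'$. The two models agree at all lags below $d-1$. At lag $d-1$, their joint moment generating functions differ by a constant multiple of $\phi_d(s)(e^{\varepsilon st}-1)\sum_ja_j\phi_j(t)=0$, which contradicts Proposition \ref{prop}. Any proof of the proposition thus also establishes this independence.

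One limitation is that \eqref{sum} uses all the lags. The proposition assumes that they all occur, but the argument of \citet{woodbridge} obtains the means, variances and mixing probabilities from linked pairs at lag 1 alone. Their argument therefore remains useful for designs in which some longer lags are missing.

\end{document}
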